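# How insensitive can average derivatives be?

Claude

*Autonomous unpublished manuscript*

The mean squared error of the kernel estimator of the density-weighted average derivative is $Q_1/n$ plus a second-order term that depends on the smoothing. We determine how small this term can be made when the $d$ regressors have compact support, and their density and the regression function range over a common class that is stable under convolution. For nonincreasing $b_n>0$, the order $n^{-2}b_n^{-d-2}$ is attained uniformly, by some estimator on some such class, if and only if $\sum b_n/n<\infty$. Kernels whose order grows like $\log n$ reach this limit. For every fixed order and dimension we also find the best product kernel among those whose factor has the fewest possible sign changes. For $d\ge2$ this factor is a polynomial plus a hyperbolic cosine.

## 1. Average derivatives beyond the first order

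Let $X\in R^d$ have a compactly supported density $f$, and let $m(x)=\mathrm E(Y\mid X=x)$ and $\sigma^2(x)=\operatorname{var}(Y\mid X=x)$. With primes denoting gradients, the density-weighted average derivative is

$$\delta=\mathrm E\,(f(X)m'(X))=-2\int mff'. \tag{1.1}$$

In a single-index model, such as binary choice with an unknown link, $\delta$ is proportional to the index coefficients [Powell, Stock, and Stoker (1989)].

From independent copies $(X_i,Y_i)$, $i=1,\dots,n$, one forms the estimator

$$\hat\delta_n=-\frac2{n^2}\sum_{i\ne l}Y_i\,\mathscr K_h'(X_i-X_l),\qquad \mathscr K_h(x)=h^{-d}\prod_{j=1}^dK(x_j/h). \tag{1.2}$$

Here $K$ is a kernel of even order $k$. This means that it is even, continuously differentiable, supported on $[-1,1]$, and

$$\int K=1,\qquad \int u^jK(u)\,du=0\quad(0<j<k), \tag{1.3}$$

with $d_K=\int u^kK(u)\,du\neq0$. Put $I_0=\int K^2$ and $I_1=\int K'^2$.

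Härdle and Tsybakov (1993) consider $f$ and $m$ with $k+1$ continuous derivatives and bounded $\sigma^2$. They show that the leading terms of $\mathrm E|\hat\delta_n-\delta|^2$ are

$$Q_1n^{-1}+Q_2n^{-2}h^{-d-2}+Q_3h^{2k}. \tag{1.4}$$

The constant $Q_1$ does not involve $K$, while $Q_2$ is proportional to $I_1I_0^{d-1}$ and $Q_3$ to $d_K^2$. If $Q_2Q_3>0$, the best bandwidth leaves the second-order term

$$C\,n^{-4k/(2k+d+2)}. \tag{1.5}$$

They then discuss two ways of reducing it. One is to raise $k$, when $f$ and $m$ are infinitely differentiable. The other is to minimize $C$ over $K$, a problem for which they report a solution only for $d=1$.

We find the limits of both. The exponent in (1.5) tends to $2$ as $k$ grows, so one might hope that enough smoothness gives $O(n^{-2})$. Compact support rules this out. Whatever smoothness is assumed jointly for $f$ and $m$, no estimator has a second-order term that is uniformly $O(n^{-2}(\log n\,\log\log n)^{d+2})$. If the power of $\log\log n$ is raised by any amount, (1.2) attains the bound on a suitable class. The exact criterion is the convergence of a series.

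Earlier higher-order results for average derivatives include Härdle, Hart, Marron, and Tsybakov (1992), Powell and Stoker (1996), Newey, Hsieh, and Robins (2004), and Cattaneo, Farrell, Jansson, and Masini (2023). They concern particular kernel estimators of fixed order. Second-order bounds for all estimators in other problems are given by Golubev and Levit (1996) and Dalalyan, Golubev, and Tsybakov (2006).

Our lower bound uses mixtures over random signs, as in Bickel and Ritov (1988) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). The new difficulty is that all perturbations must be built from one arbitrary compactly supported function, whose Fourier transform may be very irregular. We handle this with the logarithmic integral of Paley and Wiener (1934) and a use of Jensen's inequality familiar from Toeplitz determinants [Grenander and Szegő (1958)]. The resulting criterion is a statistical counterpart of the theorem of Ingham (1934) on the decay of Fourier transforms.

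Section 2 states the results. Sections 3 and 4 contain the proofs, and the lemmas are in the appendix.

## 2. The least possible sensitivity

We call a set $\mathcal S$ of real functions on $R^d$ a *smoothness class* if the following assumptions hold.

(S1) Every $u\in\mathcal S$ is bounded and continuously differentiable.

(S2) If $u\in\mathcal S$ and $\int|v|\le1$, then $u*v\in\mathcal S$.

(S3) $\mathcal S$ contains a compactly supported probability density.

Assumption (S2) says that averaging translates does not make a function rougher. It holds for balls in Hölder, Sobolev, Besov, and Gevrey norms, isotropic or not. Assumption (S3) only makes the model nonempty.

Let $\mathcal P(\mathcal S)$ consist of the laws of $(X,Y)$ for which $f,m\in\mathcal S$, $f$ has compact support, and $\sigma^2\le1$. Define

$$\psi(x,y)=2f(x)m'(x)-2(y-m(x))f'(x)-2\delta .$$

Then $Q_1=\mathrm E|\psi(X,Y)|^2$. A bar will denote a sample average. We measure the second-order error of an arbitrary estimator $\tilde\delta_n$ in two ways:

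$$r_n(\tilde\delta_n,P)=\mathrm E|\tilde\delta_n-\delta|^2-\frac{Q_1}n,\qquad r_n^*(\tilde\delta_n,P)=\mathrm E|\tilde\delta_n-\delta-\bar\psi|^2 . \tag{2.1}$$

The first is the excess risk described by (1.4). The second is the size of the remainder after the linear term, which carries all the dependence on smoothing parameters.

**Theorem 1.** *Let $b_n>0$ be nonincreasing, and put $\rho_n=n^{-2}b_n^{-d-2}$.*

*(i) Suppose that $\sum b_n/n=\infty$. For every smoothness class $\mathcal S$ and every sequence of estimators,*

$$\limsup_{n\to\infty}\ \rho_n^{-1}\sup_{P\in\mathcal P(\mathcal S)}r_n(\tilde\delta_n,P)=\infty .$$

*Moreover, there is a fixed law $P\in\mathcal P(\mathcal S)$, with $Y\in\{-1,1\}$ and $Q_1>0$, such that*

$$\limsup_{n\to\infty}\ \rho_n^{-1}r_n^*(\tilde\delta_n,P)=\infty .$$

*(ii) Suppose that $\sum b_n/n<\infty$. There are a smoothness class $\mathcal S$, kernels of order $k_n\sim\log_2n$, and bandwidths $h_n\to0$ for which the estimator (1.2) satisfies*

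$$\sup_{P\in\mathcal P(\mathcal S)}\big(|r_n(\hat\delta_n,P)|+r_n^*(\hat\delta_n,P)\big)=o(\rho_n).$$

The laws used in (i) have their supports in one fixed cube. Those used for $r_n$ vary with $n$, are heteroskedastic, and have $Q_1\to0$. The second assertion of (i) shows that, for $r_n^*$, the obstacle is also present at a single nondegenerate binary choice model.

*Optimization of $k$.* Let $0<\mu_1\le\mu_2\le\cdots$ and $L>0$. Let $\mathcal S(\mu,L)$ be the set of infinitely differentiable functions with

$$\|\partial^\alpha u\|_\infty\le LM_{|\alpha|}\ \text{ for all }\alpha,\qquad M_0=1,\quad M_p=\mu_1\cdots\mu_p .$$

In (1.2) choose

$$k=k_n=\text{the least even integer}\ \ge\log_2n,\qquad h=\frac{k}{8e\,\mu_{k+1}}, \tag{2.2}$$

and take the optimal kernel of order $k$ from Theorem 3 below.

**Theorem 2.** *Assume that $\sum1/\mu_j<\infty$.*

*(i) $\mathcal S=\mathcal S(\mu,L)$ is a smoothness class, and with the choice (2.2),*

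$$\sup_{P\in\mathcal P(\mathcal S)}\big(|r_n(\hat\delta_n,P)|+r_n^*(\hat\delta_n,P)\big)=O\big(n^{-2}\mu_{k_n+1}^{d+2}\big). \tag{2.3}$$

*(ii) If also $\mu_j/j$ is nondecreasing and $\mu_{2j}/\mu_j$ is bounded, this order is minimax. That is, for some $c>0$ and all large $n$, every estimator has both $\sup_Pr_n$ and $\sup_Pr_n^*$ at least $c\,n^{-2}\mu_{k_n+1}^{d+2}$.*

For the Gevrey class $\mu_j=j^\gamma$, $\gamma>1$, the exact order is $n^{-2}(\log n)^{\gamma(d+2)}$. For $\mu_j=j\log^\gamma(j+1)$, $\gamma>1$, it is $n^{-2}(\log n\,(\log\log n)^\gamma)^{d+2}$.

The proof of (2.3) uses neither compact support nor the convergence of $\sum1/\mu_j$. With constant $\mu_j$ it gives $O(n^{-2})$ for band-limited $f$ and $m$. Compact support is therefore essential in Theorem 1.

*Optimization of $K$.* For fixed $k$, the constant in (1.5) is proportional to $J(K)^{2k/(2k+d+2)}$, where

$$J(K)=|d_K|^{(d+2)/k}\,I_1\,I_0^{d-1}. \tag{2.4}$$

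The functional printed in Härdle and Tsybakov (1993) has different exponents. We use (2.4), which follows from their expressions for $C$, $Q_2$, and $Q_3$, and is invariant under the rescaling $K\mapsto t^{-1}K(\cdot/t)$.

Without a further constraint $\inf J=0$: mix a kernel of order $k+2$ with a small amount of a kernel of order $k$. The customary constraint is that $K$ have only $k-2$ sign changes, the least possible number [Gasser, Müller, and Mammitzsch (1985), Granovsky and Müller (1991)]. Accordingly, let $\mathscr V_k$ be the set of even, locally absolutely continuous $K$ that satisfy (1.3), have finite $I_0$, $I_1$, and $\int u^k|K|$, and change sign at most $k-2$ times. Compact support is not imposed.

Let $P_j$ be the Legendre polynomials, and put

$$D(u)=-\sum_{j<k}(j+\tfrac12)P_j'(0)P_j(u).$$

For $\lambda>0$, delete the terms of degree less than $k$ from the Legendre expansion of $\sinh\lambda u$. Let $S_\lambda$ be the remainder, normalized by $S_\lambda(1)=1$. This is possible because all odd coefficients of the expansion are positive, by Rodrigues' formula. Put $S_0=P_{k+1}$, and

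$$K_\lambda(u)=I(|u|\le1)\int_{-1}^u\big(D(t)-D(1)S_\lambda(t)\big)\,dt. \tag{2.5}$$

**Theorem 3.** *For every $d\ge1$ and even $k\ge2$, the equation*

$$\lambda^2\int K_\lambda^2=(d-1)\int K_\lambda'^2 \tag{2.6}$$

*has exactly one root $\lambda\ge0$. The corresponding $K_\lambda$ is a kernel of order $k$. Up to rescaling, it is the unique minimizer of $J$ on $\mathscr V_k$.*

For $d=1$ the root is zero and $K_0$ is a polynomial kernel of Müller (1984). For $k=2$ it is the quartic kernel of Mammitzsch (1990). The new case is $d\ge2$, where $\lambda>0$ and the optimal kernel is never a polynomial. For example, when $k=2$ it is proportional to

$$\frac{1-u^2}2+\frac{\cosh\lambda u-\cosh\lambda}{\lambda\sinh\lambda},\qquad|u|\le1 .$$

## 3. Proof of Theorems 1 and 2

Below, $\|\cdot\|$ is the $L_2$ norm, a hat over a function denotes its Fourier transform, and $c,C$ are positive constants that do not depend on $n$. We write $\tilde O(t)$ for $O(t(\log n)^C)$.

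*A general lower bound.* Fix a density $\phi\in\mathcal S$ supported in $\{|x|\le a\}$. Fix also a smooth real function $\chi$ with compact support in $(0,1)^d$ and $\|\chi\|=1$. Then $w=(2\pi)^{-d}|\hat\chi|^2$ is a rapidly decreasing probability density. Put

$$A(T)=\int w(\omega)\log\frac1{|\hat\phi(T\omega)|}\,d\omega .$$

Consider integers $T=T_n$ such that, for large $n$,

$$T/\log n\to\infty,\qquad T\le(\log n)^C,\qquad A(T)\le\tfrac1{16}\log n. \tag{3.1}$$

Let $U=[-a-2,a+2]^d$, $W=[-2a-2,2a+2]^d$, and $c_0=1/\operatorname{vol}W$. With the constants $c_1\le C_1$ of Lemma 3, set $\varepsilon_0=c_0c_1/(2C_1)$. Let $Z$ be the complete metric space of pairs $z=(z_1,z_2)$ in $L_\infty([-2,2]^d)$ with $\|z_i\|_\infty\le\varepsilon_0$ and $\int z_1=0$. To each $z$ associate

$$f=\phi*(c_0I_W+z_1),\qquad m=\phi*z_2 .$$

By (S2), both functions lie in $\mathcal S$, and $f$ is a compactly supported density. They are bounded in $C^1$ uniformly in $z$. On $U$ we have $|f-c_0|\le\varepsilon_0\le c_0/2$ and $|m|\le1/2$. Off $U$, $m$ vanishes and $f$ does not depend on $z$.

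Let $P_z$ be the law with these $f,m$ and $Y\in\{-1,1\}$. Let $P_z^\circ$ be obtained from it by setting $Y=0$ when $X\notin U$. Both belong to $\mathcal P(\mathcal S)$.

**Proposition.** *Assume (3.1), and let $\mathcal O\subset Z$ be open and nonempty. For all large $n$, every estimator satisfies*

$$\sup_{z\in Z}r_n(\tilde\delta_n,P_z^\circ)\ge c\,\frac{T^{d+2}}{n^2},\qquad \sup_{z\in\mathcal O}r_n^*(\tilde\delta_n,P_z)\ge c\,\frac{T^{d+2}}{n^2}. \tag{3.2}$$

*Proof.* For the first bound use the family $P_z^\circ$ with center $z=0$. For the second use $P_z$ with a center in $\mathcal O$ whose components have norm less than $\varepsilon_0$. The subscript $0$ refers to the center.

Take $j,N,u_i,v_i,\kappa_i$ from Lemma 3. For $\xi\in\{-1,1\}^N$ and $\theta=\pm1$, put

$$u=\tau\sum\xi_iu_i,\quad v=\tau\sum\xi_iv_i,\quad f=f_0+u,\quad m=m_0+\theta v,\quad \tau^2=\frac{\varepsilon}{n\sqrt N},$$

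where $\varepsilon>0$ is a small constant. By (A.1), this changes $z$ by $\tilde O(n^{-1/4})$, and $\int z_1$ remains zero because $\int u=0$. So these laws lie in the required family for large $n$. By (A.2), the functions $u,v$ and their gradients are uniformly $\tilde O(n^{-1/2})$, and

$$\|u\|=\|v\|=\tau\sqrt N,\qquad \|u'\|+\|v'\|\le CT\tau\sqrt N. \tag{3.3}$$

We first show that $\theta$ cannot be recovered. In both families, the likelihood ratio of one observation against the center equals $1$ off $U$, and on $U$ it is

$$L_\xi=\Big(1+\frac u{f_0}\Big)\Big(1+\frac{\theta Yv}{1+Ym_0}\Big).$$

For a second sign vector $\xi^*$ and the same $\theta$,

$$\mathrm E_0L_\xi L_{\xi^*}=1+\int_U\frac{uu^*}{f_0}+\int_U\frac{f_0\,vv^*}{1-m_0^2}+\tilde O(n^{-3/2})=1+\tau^2\xi^{\mathsf T}\Gamma\xi^*+\tilde O(n^{-3/2}).$$

The matrix $\Gamma$ has bounded operator norm, since both systems are orthonormal.

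Let $\bar P_\theta$ be the law of the sample when $\xi$ is uniformly distributed. Using $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$, we obtain

$$\mathrm E_0\Big(\frac{d\bar P_\theta}{dP_0^n}\Big)^2\le(1+o(1))\max_{\xi^*}\exp\big(\tfrac12n^2\tau^4|\Gamma\xi^*|^2\big)\le(1+o(1))\,e^{C\varepsilon^2}.$$

Fix $\varepsilon$ so that this is eventually at most $5/4$. Each $\bar P_\theta$ is then within total variation distance $1/4$ of $P_0^n$. Hence every guess of $\theta$ has average error probability at least $1/4$.

Next write

$$\delta+\bar\psi=\delta_0+\bar\psi_0+\beta+\bar\zeta,\qquad \beta=\delta-\delta_0-\mathrm E\psi_0,\quad \zeta=\psi-\psi_0+\mathrm E\psi_0, \tag{3.4}$$

with expectations under the perturbed law. Put $g=mf$. Since $\psi=2g'-2yf'-2\delta$, integration by parts gives

$$\beta=-2\int(g-g_0)\,u',\qquad g-g_0=\theta f_0v+m_0u+\theta uv .$$

Thus

$$\beta_j=-2\theta\int f_0\,v\,\partial_ju+\int u^2\,\partial_jm_0+\tilde O(n^{-3/2}).$$

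The second integral is $O(\tau^2N)$. For the first,

$$\int f_0\,v\,\partial_ju\ge c_0\tau^2\sum\kappa_i-\varepsilon_0\|v\|\,\|\partial_ju\|\ge\tfrac12c_0c_1\tau^2NT=:\Delta .$$

Therefore $-\theta\beta_j\ge\Delta$ for all $\xi,\theta$ and large $n$.

Now guess $\theta$ from the sign of the $j$th component of the statistic $\tilde\beta=\tilde\delta_n-\delta_0-\bar\psi_0$. By the bound on the error probability, some $(\xi,\theta)$ satisfies

$$\mathrm E|\tilde\beta-\beta|^2\ge\Delta^2/4\ge c\,T^2N/n^2. \tag{3.5}$$

On the other hand, $\zeta$ is the centered version of $2(g-g_0)'-2yu'$. By (3.3),

$$\mathrm E|\bar\zeta|^2\le CT^2\tau^2N/n\le CT^2\sqrt N/n^2. \tag{3.6}$$

This is negligible beside (3.5), because $N\ge T^d/(4d)\to\infty$.

By (3.4), $r_n^*\ge\frac12\mathrm E|\tilde\beta-\beta|^2-\mathrm E|\bar\zeta|^2$, which proves the second bound in (3.2). In the first family, $m_0=0$, $f_0'=0$ on $U$, and $Y=0$ off $U$. So $\delta_0=0$, and $\psi_0=0$ almost surely. Then $r_n=\mathrm E|\tilde\beta-\beta|^2-\mathrm E|\bar\zeta|^2$, and the first bound follows. ∎

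*Proof of Theorem 1(i).* Put

$$B_i=2^{i/2}+16\sum_{l=0}^iA(2^l).$$

These numbers increase to infinity, and $\sum2^{-i}B_i<\infty$ by Lemma 1. For $B_i\le\log n<B_{i+1}$, let $T_n=2^i$. Then $T_n\le(\log n)^2$, $A(T_n)\le\frac1{16}\log n$, and $\log n<B_{i+1}=o(T_n)$. So (3.1) holds. Furthermore,

$$\sum_n\frac1{nT_n}\le\sum_i2^{-i}(1+B_{i+1})<\infty .$$

Since $\sum b_n/n=\infty$, we must have $\limsup b_nT_n=\infty$. The first assertion follows from (3.2).

The map $z\mapsto r_n^*(\tilde\delta_n,P_z)$ is lower semicontinuous by Fatou's lemma. Hence the sets

$$F_q=\{z\in Z:\ r_n^*(\tilde\delta_n,P_z)\le q\rho_n\text{ for all }n\ge q\},\qquad q=1,2,\dots,$$

are closed. By (3.2) they have no interior points. Baire's theorem gives a $z$ outside all of them. For this law $Q_1\ge4\int\sigma^2|f'|^2f>0$, which proves the second assertion. ∎

*Proof of Theorem 2(i).* Assumptions (S1) and (S2) are clear, and Lemma 2 gives (S3). Since $M_pM_q\le M_{p+q}$, Leibniz' rule shows that all derivatives of order $k+1$ of $f$ and of $g=mf$ are bounded by

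$$C2^kM_{k+1}\le C(2\mu_{k+1})^k .$$

By Lemma 5, $I_0\le Ck$ and $I_1\le Ck^3$. In particular $\int|K|\le C\sqrt k$. Apply Taylor's formula to one coordinate at a time, and use $k!\ge(k/e)^k$. This gives

$$\|\mathscr K_h*f'-f'\|_\infty+\|\mathscr K_h*g'-g'\|_\infty\le Ck^{d/2}\frac{(2h\mu_{k+1})^k}{k!}\le Ck^{d/2}4^{-k}\le\frac Cn. \tag{3.7}$$

The estimator $\hat\delta_n$ is $1-1/n$ times the $U$-statistic with symmetric kernel

$$H=-(Y_1-Y_2)\,\mathscr K_h'(X_1-X_2).$$

We have

$$\mathrm E(H\mid X_1=x,Y_1=y)=(\mathscr K_h*g')(x)-y\,(\mathscr K_h*f')(x).$$

By (3.7), this differs from $\delta+\psi/2$ by $O(1/n)$ in $L_2(P)$. Hoeffding's decomposition therefore gives

$$\hat\delta_n-\delta-\bar\psi=e_0+e_1+e_2 .$$

Here $e_0=O(1/n)$ is a constant, and $e_1$ is a centered sample average with $\mathrm E|e_1|^2=O(n^{-3})$. The degenerate term $e_2$ is orthogonal to all sample averages, and

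$$\mathrm E|e_2|^2\le Cn^{-2}\,\mathrm E|H|^2\le Cn^{-2}h^{-d-2}I_1I_0^{d-1}\le Cn^{-2}\mu_{k+1}^{d+2}.$$

All these bounds are uniform in $P$, and $Q_1\le C$. Hence both $r_n$ and $r_n^*$ equal $\mathrm E|e_2|^2+O(n^{-2})$, which proves (2.3). ∎

*Proof of Theorem 1(ii).* The sequence $a_j=b_{2^{\max(j-3,0)}}$ is nonincreasing, and it is summable by Cauchy condensation. Choose $t_l>0$ with $\sum_j\min(a_j,t_l)\le2^{-l}$, and define

$$1/\mu_j=\sum_{l\ge1}\min(a_j,t_l).$$

Then $1/\mu_j$ is nonincreasing and summable, and $\mu_ja_j\to0$. Since $n>2^{k_n-2}$, we have $b_n\le a_{k_n+1}$. So the right side of (2.3) is $o(\rho_n)$. Finally, $j/\mu_j\to0$ for any nonincreasing summable sequence $1/\mu_j$, and hence $h_n\to0$. ∎

*Proof of Theorem 2(ii).* Take $\phi$ and $C_2$ from Lemma 2. Put $p=\lfloor\log n/(16C_2)\rfloor$ and $T=\lfloor\mu_p\rfloor$. Because $\mu_{2j}/\mu_j$ is bounded, $\mu_j$ grows at most polynomially and $T\ge c\mu_{k_n+1}$. Also $\mu_p/p\to\infty$. Thus (3.1) holds, and (3.2) gives the result. ∎

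## 4. Proof of Theorem 3

By Lemma 4, a minimizer $K\in\mathscr V_k$ exists and has exactly $k-2$ sign changes. Define $\lambda\ge0$ by $\lambda^2=(d-1)I_1/I_0$.

*The Euler equation.* Choose even smooth functions $\eta_0,\dots,\eta_{k/2}$, compactly supported in $\{K\ne0\}$, with $\int u^{2i}\eta_l=I(i=l)$ for $0\le i\le k/2$. Put

$$p(u)=\sum_{l=0}^{k/2}u^{2l}\int(K'\eta_l'+\lambda^2K\eta_l),\qquad \mathcal L(F)=\int\big(\tfrac12F'^2+\tfrac12\lambda^2F^2-pF\big).$$

For small $t\ge0$ and smooth compactly supported $\eta$, consider two kinds of variation:

(a) $F_t=K+t\eta$, where $\eta$ is even and creates no new sign changes;

(b) $F_t(u)=K(u+t\eta(u))$, where $\eta$ is odd.

In either case, subtracting $\sum_l\eta_l\int u^{2l}(F_t-K)$ restores all moments up to order $k$. For small $t$ it changes no signs, so the corrected function lies in $\mathscr V_k$. The derivative of its $\log J$ at $t=0$ is $2/I_1$ times that of $\mathcal L(F_t)$. Hence

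$$\frac d{dt}\mathcal L(F_t)\Big|_{t=0+}\ge0. \tag{4.1}$$

Apply (a) to $\pm\eta$ supported in $\{K\ne0\}$. This shows that

$$-K''+\lambda^2K=p\qquad\text{on }\{K\neq0\}. \tag{4.2}$$

*Continuity of $K'$.* Applying (b) to $\pm\eta$ gives

$$\int\big(\tfrac12K'^2\eta'+(\lambda^2K-p)K'\eta\big)=0 .$$

By parity this also holds for even $\eta$. So $K'^2$ has a locally integrable distributional derivative, and $|K'|$ agrees almost everywhere with a continuous function $\gamma$.

Let $K(u_0)=0$. If $\gamma(u_0)=0$, then $K'(u_0)$ exists and is zero. If $\gamma(u_0)>0$, the zero is isolated, because between two zeros $K$ either vanishes identically or has a nonzero extremum. The one-sided derivatives at $u_0$ then both have modulus $\gamma(u_0)$.

They agree unless $K$ has the same sign on both sides of $u_0$. In that case use (a) with $\eta$ of this sign, supported near $\pm u_0$ and nonzero at these points. By (4.2), the derivative in (4.1) is a negative multiple of $\gamma(u_0)|\eta(u_0)|$, a contradiction. Thus $K$ is differentiable everywhere, $|K'|=\gamma$, and $K'$ is continuous.

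*The support is an interval.* Call the components of the open set $\{K^2+K'^2>0\}$ blocks. Equation (4.2) holds throughout each block.

If $p\equiv0$, then on a block $K$ solves the homogeneous equation. It either has zero Cauchy data at an endpoint or is a square integrable solution on the whole line. Both cases force $K=0$, so $p\not\equiv0$. Then no solution of (4.2) is square integrable on a half-line, so every block is bounded.

Suppose a block consists of $\nu$ intervals on which $K$ has alternating signs. On each of them

$$\int pK=\int(K'^2+\lambda^2K^2)>0,$$

so $p$ takes the sign of $K$ somewhere in that interval. At an endpoint $u_0$ of the block, $K=K'=0$. If $p\sim\alpha(u-u_0)^l$ there, (4.2) gives

$$K\sim-\frac{\alpha(u-u_0)^{l+2}}{(l+1)(l+2)} .$$

Hence $pK<0$ just inside both ends. It follows that $p$ has at least $\nu+1$ zeros in the block.

The numbers $\nu$ add up to at least $k-1$, whereas $p$ has at most $k$ zeros. So there is exactly one block. After rescaling it is $(-1,1)$, and $K$ is a kernel of order $k$.

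*Identification.* By (4.2), on $[-1,1]$ the odd function $K'$ is a polynomial of degree less than $k$ plus a multiple of $S_\lambda$. By (1.3), $\int K'P_j=-P_j'(0)$ for $j<k$, so this polynomial is $D$. The condition $K'(1)=0$ now gives $K=K_\lambda$, and the definition of $\lambda$ becomes (2.6). By Lemma 5 this equation has at most one root. ∎

## Appendix

**Lemma 1.** *For every compactly supported density $\phi$, $\ \sum_{i\ge0}2^{-i}A(2^i)<\infty$.*

*Proof.* Put $\Lambda=\log(1/|\hat\phi|)\ge0$. For a unit vector $e$, the entire function

$$F(s)=\int\exp\{\mathrm i s(a+e^{\mathsf T}x)\}\,\phi(x)\,dx$$

is bounded by $1$ in the upper half-plane, and $F(\mathrm i)\ge\exp(-2a)$. The Poisson inequality for the subharmonic function $\log|F|$ gives

$$\int_{-\infty}^\infty\frac{\Lambda(te)}{1+t^2}\,dt\le2\pi a .$$

Integrating over $e$, we get $\int\Lambda(\omega)(1+|\omega|)^{-d-1}d\omega<\infty$. Finally,

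$$\sum_i2^{-i}A(2^i)=\int\Lambda(\omega)\sum_i2^{-i(d+1)}w(2^{-i}\omega)\,d\omega,$$

and the inner sum is $O((1+|\omega|)^{-d-1})$ because $w$ decreases rapidly. ∎

Write $\operatorname{sinc}y=(\sin y)/y$ and

$$A_0(t)=\int w(\omega)\sum_{i=1}^d\log\frac1{|\operatorname{sinc}t\omega_i|}\,d\omega .$$

**Lemma 2.** *We have $A_0(t)\le C\log(1+t^2)$. If $\sum1/\mu_j<\infty$, then $\mathcal S(\mu,L)$ contains a compactly supported density $\phi$. Under the conditions of Theorem 2(ii), it can be chosen so that $A(T)\le C_2p$ whenever $T\le\mu_p$.*

*Proof.* The function $\log(1/|\operatorname{sinc}y|)$ is $O(y^2)$ on $[0,1]$. For $y>1$ it is $\log y$ plus a locally integrable periodic function. Its integral over $[0,x]$ is therefore at most $Cx\log(1+x^2)$. The marginal densities of $w$ are $O((1+|y|)^{-4})$, so a dyadic decomposition gives

$$A_0(t)\le C\sum_{l\ge0}2^{-3l}\log(1+4^lt^2)\le C\log(1+t^2).$$

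For $\phi$ we use the classical infinite convolution [Hörmander (1983, sect. 1.3)]. Let $V_0,V_1,\dots$ be independent and uniform on $[-1,1]$, and let $\phi_1$ be the density of the bounded variable $RV_0+\sum_{j\ge1}V_j/\mu_j$. The derivative of the density of $V_j/\mu_j$ is a measure of total variation $\mu_j$. Hence $\|\phi_1^{(p)}\|_\infty\le M_p/(2R)$. For large $R$, the density $\phi(x)=\prod\phi_1(x_i)$ lies in $\mathcal S(\mu,L)$, and

$$A(T)=A_0(RT)+\sum_jA_0(T/\mu_j).$$

Under the additional conditions, $\mu_p/\mu_j\le(2p/j)^C$ for $j\le p$, and $\mu_p/\mu_j\le p/j$ for $j>p$. For $T\le\mu_p$ we obtain

$$A(T)\le C\log2p+C\sum_{j\le p}\log\frac{2p}j+C\sum_{j>p}\frac{p^2}{j^2}\le C_2p. \qquad∎$$

**Lemma 3.** *Assume (3.1). For large $n$ there are a coordinate $j$, an integer $N\in[T^d/(4d),T^d]$, and two orthonormal systems $u_1,\dots,u_N$ and $v_1,\dots,v_N$ such that*

$$\int u_i=0,\qquad\partial_ju_i=\kappa_iv_i,\qquad c_1T\le\kappa_i\le C_1T .$$

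*Every function $u$ in the span of either system satisfies*

$$u=\phi*y,\qquad \operatorname{supp}y\subset[-2,2]^d,\qquad\|y\|_\infty\le CT^{d/2}n^{1/4}\|u\|, \tag{A.1}$$

$$\|u'\|\le CT\|u\|,\qquad\|u\|_\infty+\|u'\|_\infty\le CT^{d+1}\|u\|. \tag{A.2}$$

*The constants depend only on $a$, $d$, and $\chi$.*

*Proof.* Let $\ell=\lfloor\log n/(16A_0(1))\rfloor$. For large $n$ we have $d+2\le\ell\le T$. Let $\eta$ be the $\ell$-fold convolution of the uniform density on $[-1/T,1/T]^d$. It is supported in $[-1,1]^d$, and

$$\int|\partial_i\eta|\le T\quad(1\le i\le d),\qquad|\omega|_\infty^\ell\,|\hat\eta(\omega)|\le T^\ell. \tag{A.3}$$

Put $\Phi=\phi*\eta$.

Let $V$ be the span of the $T^d$ orthonormal functions $T^{d/2}\chi(Tx-\nu)$, $\nu\in\{0,\dots,T-1\}^d$. Their supports are disjoint, so $\|q\|_\infty\le CT^{d/2}\|q\|$ for $q\in V$. Choose an orthonormal basis $(q_i)$ of $V$ for which the functions $\Phi*q_i$ are orthogonal, and put $s_i=\|\Phi*q_i\|\le1$.

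By Plancherel's formula and Jensen's inequality,

$$\log\frac1{s_i}\le(2\pi)^{-d}\int|\hat q_i|^2\log\frac1{|\hat\Phi|}.$$

The sum $\sum_i|\hat q_i(\omega)|^2$ is the same for all orthonormal bases of $V$, so it equals $|\hat\chi(\omega/T)|^2$. Therefore

$$T^{-d}\sum_i\log\frac1{s_i}\le A(T)+\ell A_0(1)\le\tfrac18\log n .$$

Thus at least half of the $s_i$ are at least $n^{-1/4}$. Let $E$ be the span of the corresponding $\Phi*q_i$. Every $u\in E$ equals $\Phi*q$ for some $q\in V$ with $\|q\|\le n^{1/4}\|u\|$. This gives (A.1) on $E$, with $y=\eta*q$.

By (A.3), $\||\omega|_\infty^\ell\hat u\|\le T^\ell n^{1/4}\|\hat u\|$ for $u\in E$. Since $n^{1/(4\ell)}$ is bounded, Hölder's inequality yields

$$\|\partial^\alpha u\|\le(C_1T)^{|\alpha|}\|u\|,\qquad|\alpha|\le d+2. \tag{A.4}$$

Together with Sobolev's inequality, this gives (A.2) on $E$.

All functions in $E$ are supported in $U$. Divide $U$ into $\lfloor T/4\rfloor^d$ equal cubes, and let $E_0$ consist of the $u\in E$ with zero integral over each cube. Then $\dim E_0\ge T^d/4$. By Poincaré's inequality, for a suitable $c_1>0$,

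$$\|u'\|^2\ge d\,c_1^2T^2\|u\|^2,\qquad u\in E_0. \tag{A.5}$$

For each $j$, diagonalize the quadratic form $\|\partial_ju\|^2$ in an orthonormal basis of $E_0$. Keep the eigenvectors with eigenvalue at least $c_1^2T^2$. If the vectors kept for all $j$ did not span $E_0$, a nonzero function orthogonal to them would contradict (A.5). So for some $j$ at least $T^d/(4d)$ vectors are kept. Call them $u_i$, and set $\kappa_i=\|\partial_ju_i\|$ and $v_i=\partial_ju_i/\kappa_i$. The $v_i$ are orthonormal.

Finally, any $v$ in their span equals $\partial_ju$ with $u=\Phi*q\in E$ and $\|u\|\le\|v\|/(c_1T)$. Then (A.1) for $v$ follows from (A.3), with $y=\partial_j\eta*q$. Likewise (A.2) follows from (A.4). ∎

**Lemma 4.** *Every $K\in\mathscr V_k$ has exactly $k-2$ sign changes and $d_K\ne0$. The minimum of $J$ on $\mathscr V_k$ is attained.*

*Proof.* Let $K$ change sign $\nu\le k/2-1$ times on $(0,\infty)$. Choose $0<t_1<\dots<t_\nu$ so that $qK$ has constant sign, where $q(u)=\prod(1-u^2/t_i^2)$. By (1.3), $qK$ is a probability density. Its second moment is positive, which by (1.3) forces $\nu=k/2-1$ and

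$$(-1)^\nu d_K=\prod t_i^2\int u^2qK>0. \tag{A.6}$$

Rescale so that $|d_K|=1$. Let $s$ denote either $I_0$ or $\|K\|_\infty$. In both cases $\int_{-t}^t|K|\le\sqrt{2ts}$ whenever $2ts\le1$.

If $\nu\ge1$, the function $qK/(1-u^2/t_1^2)$ has integral one. It is nonpositive for $|u|>t_1$ and at most $K$ for $|u|<t_1$. Hence $t_1\ge1/(2s)$. For every $\nu$, it follows that $qK$ has mass at most $1/2$ on $|u|\le1/(8s)$. So (A.6) gives

$$(2s)^{2-k}\le\prod t_i^2\le128\,s^2. \tag{A.7}$$

Thus $I_0$ and $\|K\|_\infty$ are bounded below by a positive constant depending only on $k$.

The monic polynomial $\pi(u)=u^2\prod(u^2-t_i^2)$ satisfies $\int|\pi K|=1$. The integral of $|\pi|$ over any interval of length $t$ is at least $ct^{k+1}$, so every such interval contains a point where $|K|\le Ct^{-k-1}$. Hence

$$\|K\|_\infty\le Ct^{-k-1}+\sqrt{tI_1}\qquad\text{for all }t>0,$$

and $I_1$ is bounded below as well.

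The class $\mathscr V_k$ is nonempty, since it contains $I(|u|\le1)\int_{-1}^uD$. Along a minimizing sequence with $|d_K|=1$, the lower bounds just proved show that $I_0$ and $I_1$ are bounded above when $d\ge2$. When $d=1$, $I_1=J$ is bounded, and hence so is $\|K\|_\infty$. In both cases (A.7) and the lower bound on $t_1$ confine all $t_i$ to a fixed interval. Then $\int|\pi K|=1$ shows that $\int(1+u^k)|K|$ is bounded, and so is $I_0$.

A subsequence converges locally uniformly and weakly in the Sobolev space $H^1$. The limit satisfies (1.3) and has at most $k-2$ sign changes. Outside a fixed interval, all members of the sequence satisfy $(-1)^\nu K\ge0$. So Fatou's lemma and (A.6) give $|d_K|\le1$ for the limit. By lower semicontinuity of $I_0$ and $I_1$, the limit is a minimizer. ∎

**Lemma 5.** *The ratio $\lambda^2\|K_\lambda\|^2/\|K_\lambda'\|^2$ is strictly increasing in $\lambda\ge0$. Moreover, $\|K_\lambda\|^2\le Ck$ and $\|K_\lambda'\|^2\le Ck^3$, with an absolute constant $C$.*

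*Proof.* All norms are taken on $[-1,1]$. Put $\Pi(u)=\sum_{j<k}(j+\frac12)P_j(0)P_j(u)$ and $\varrho=P_k(0)$. The Christoffel–Darboux formula and the identity $P_j'(0)=-(j+1)P_{j+1}(0)$ give

$$\|\Pi\|^2=\tfrac12k^2\varrho^2,\qquad\Pi(1)=-\tfrac12k\varrho,\qquad D(1)=\tfrac12k(k+1)\varrho. \tag{A.8}$$

Write $x=\lambda^2$ and $G_x(u)=\int_{-1}^uS_\lambda$. The polynomial $\int_{-1}^uD$ has degree $k$, satisfies (1.3), and vanishes at $1$. Hence

$$K_\lambda=\Pi-\Pi(1)P_k-D(1)G_x. \tag{A.9}$$

Let $\mathcal H$ be the space of $H^1$ functions that vanish at $\pm1$ and are orthogonal to the polynomials of degree less than $k$. Give it the scalar product $\int F'\eta'$. Then $G_x\in\mathcal H$, and expansion in Legendre polynomials shows that

$$k(k+1)\|\eta\|^2\le\int(1-u^2)\eta'^2\le\|\eta'\|^2,\qquad\eta\in\mathcal H. \tag{A.10}$$

Write $\eta\in\mathcal H$ as $\alpha P_k+\eta^\perp$, with $\eta^\perp$ orthogonal to $P_k$. The function $xG_x-G_x''$ is a polynomial of degree at most $k$, and $\int G_x''P_k=2$. Integration by parts therefore gives

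$$\int G_x'\eta'+x\int G_x^\perp\eta^\perp=-2\alpha .$$

The right side does not depend on $x$. Thus $G_x=(1+xB)^{-1}G_0$, where $B$ is the bounded nonnegative operator on $\mathcal H$ that represents the form $\int F^\perp\eta^\perp$. It follows that $\|G_x'\|$ is nonincreasing in $x$. So is

$$\|K_\lambda'\|^2=\|D\|^2+D(1)^2\|G_x'\|^2. \tag{A.11}$$

Also $x\,\partial_xG_x=-xB(1+xB)^{-2}G_0$, and the operator here has norm at most $1/4$. Since $\|G_0'\|^2=2/(2k+3)$, relations (A.8)–(A.10) give

$$4\|x\,\partial_xK_\lambda\|^2\le\frac{k(k+1)\varrho^2}{8(2k+3)}<\|\Pi\|^2\le\|K_\lambda\|^2 .$$

Consequently

$$\partial_x\big(x\|K_\lambda\|^2\big)\ge\|K_\lambda\|\big(\|K_\lambda\|-2\|x\,\partial_xK_\lambda\|\big)>0,$$

which proves the first assertion.

For the second, recall that $P_j(0)^2\le1/j$. This gives $\|D\|^2\le Ck^3$, $D(1)^2\le Ck^3$, and $\|\Pi\|^2+\Pi(1)^2\le Ck$. Now use (A.9)–(A.11) together with $\|G_x'\|^2\le2/(2k+3)$. ∎

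## References

Bickel, P.J. and Y. Ritov, 1988, Estimating integrated squared density derivatives: Sharp best order of convergence estimates, Sankhyā A 50, 381–393.

Cattaneo, M.D., M.H. Farrell, M. Jansson, and R. Masini, 2023, Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators, arXiv:2301.00277.

Dalalyan, A.S., G.K. Golubev, and A.B. Tsybakov, 2006, Penalized maximum likelihood and semiparametric second-order efficiency, Annals of Statistics 34, 169–201.

Gasser, T., H.G. Müller, and V. Mammitzsch, 1985, Kernels for nonparametric curve estimation, Journal of the Royal Statistical Society B 47, 238–252.

Golubev, G.K. and B.Y. Levit, 1996, Asymptotically efficient estimation for analytic distributions, Mathematical Methods of Statistics 5, 357–368.

Granovsky, B.L. and H.G. Müller, 1991, Optimizing kernel methods: A unifying variational principle, International Statistical Review 59, 373–388.

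Grenander, U. and G. Szegő, 1958, Toeplitz forms and their applications (University of California Press, Berkeley, CA).

Härdle, W., J. Hart, J.S. Marron, and A.B. Tsybakov, 1992, Bandwidth choice for average derivative estimation, Journal of the American Statistical Association 87, 218–226.

Härdle, W. and A.B. Tsybakov, 1993, How sensitive are average derivatives?, Journal of Econometrics 58, 31–48.

Hörmander, L., 1983, The analysis of linear partial differential operators I (Springer-Verlag, Berlin).

Ingham, A.E., 1934, A note on Fourier transforms, Journal of the London Mathematical Society 9, 29–32.

Mammitzsch, V., 1990, Asymptotically optimal kernels for average derivative estimation, Prague conference proceedings, as cited in Härdle and Tsybakov (1993).

Müller, H.G., 1984, Smooth optimum kernel estimators of densities, regression curves and modes, Annals of Statistics 12, 766–774.

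Newey, W.K., F. Hsieh, and J.M. Robins, 2004, Twicing kernels and a small bias property of semiparametric estimators, Econometrica 72, 947–962.

Paley, R.E.A.C. and N. Wiener, 1934, Fourier transforms in the complex domain (American Mathematical Society, New York, NY).

Powell, J.L., J.H. Stock, and T.M. Stoker, 1989, Semiparametric estimation of index coefficients, Econometrica 57, 1403–1430.

Powell, J.L. and T.M. Stoker, 1996, Optimal bandwidth choice for density-weighted averages, Journal of Econometrics 75, 291–316.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, 2009, Semiparametric minimax rates, Electronic Journal of Statistics 3, 1305–1321.
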